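# Polynomial Rank Explosion: The State Dimension of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured state-space duality (SSD) identifies certain attention matrices with the kernels of state-space models (SSMs). Hu et al. show by a Vandermonde example that softmax attention can have full rank, and so has no small SSM dual in general. We bound the state dimension of *every* softmax attention matrix, with arbitrary real queries and keys of a fixed dimension $d$.

(i) The smallest state dimension of an exact dual is polynomially equivalent to the size of a lossless codebook for the queries and keys.

(ii) If no causal $2\times2$ minor vanishes, a sequence of length $T$ needs $T^{\Omega_d(1)}$ states.

(iii) Some such sequences need only $O(dT^{1/d})$ states.

(iv) If the queries distinguish each pair of keys in infinitely many ways, the largest number of keys that $N$ states can serve is exactly $\binom{N-1+d}{d}$.

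The lower bounds assume no genericity, norm bound or finite precision.

## 1 Introduction

An SSM with $N$ states applies a lower-triangular matrix whose blocks on or below the diagonal have rank at most $N$. Every matrix with this property arises from such an SSM [1, 2]. Whether an attention matrix has a recurrent dual is therefore a question about ranks.

Hu, Zhang, ElSheikh, Wu and Liu [1] characterize the SSMs that are dual to $1$-semiseparable masked attention. For softmax attention they give a counterexample instead. The logits $ij$ have rank one, while their exponentials have full rank [1, Section 5]. They call this *rank explosion*, and note that it is the generic behavior.

This leaves room for specially arranged queries and keys. One arrangement is known to work: quantizing the keys to $N$ codewords gives an exact $N$-state recurrence [3]. We ask how much better any other arrangement can be. In fixed head dimension, the gain can be polynomial and no larger.

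**Contributions.**

- **Small Exact Duals (Section 4.1).** We construct softmax heads with $\binom{N-1+d}{d}$ distinct keys, a continuum of queries and an exact $N$-state dual. For example, $d+1$ states serve all $2^d$ binary keys.
- **A Lower Bound for Every Sequence (Section 4.2).** Our main theorem says that every softmax matrix with an $N$-state dual has a lossless codebook of size $(N+1)^{C_d}$. Conversely, a codebook of size $r$ gives a dual with $r^2$ states.
- **The Exact Optimum for Infinite Query Sets (Section 4.3).** When each pair of keys has infinitely many logit differences, our construction is optimal for all $N$ and $d$.

**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the results, and Section 5 says what they leave open. The proof of the main estimate is in Appendix A.

**Notations.** The letter $d$ is the head dimension. The product $z\cdot k=\sum_i z_ik_i$ is bilinear, also on $\mathbb C^d$, and $|\cdot|$ is the Euclidean norm. A *flat* is an affine subspace. A set is *$\gamma$-separated* if distinct points are at distance at least $\gamma$. For $\mathcal Q,\mathcal K\subset\mathbb R^d$, we write
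$$G(\mathcal Q,\mathcal K)=(e^{q\cdot k})_{q\in\mathcal Q,\,k\in\mathcal K}.$$

## 2 Related Work

**Exact Recurrences for Softmax Attention.** Unrestricted softmax attention needs an unbounded state [1, 4]. Jenkinson Alvarez [5] computes the exact state size when the queries range over an open set. Masarczyk et al. [6] obtain full softmax rank from random rank-two logits. These results concern particular, generic or unrestricted inputs. Chattopadhyay et al. [7] express the state dimension of a given sequence as the largest rank across a time cut. We bound that rank in terms of the queries and keys. We know of no earlier polynomial lower bound valid for all nondegenerate sequences when $d\ge2$.

**Quantization and Approximation.** Transformer-VQ [3] quantizes keys, and clustered attention [8] quantizes queries. Our codebooks combine the two along orthogonal subspaces. Approximate rank, studied for example in [9, 10], is a different quantity and depends on the size of the logits.

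**Zeros of Exponential Sums.** If $G$ has rank $N$, the queries are common zeros of exponential sums with $N+1$ terms. Khovanskii's general bound [11] for such systems is $2^{O(N^2)}$ in fixed dimension. A count based on it would give only $N\gtrsim\sqrt{\log T}$. We avoid it by using the large number of keys as well as the large number of queries.

We borrow several ideas. Treating a Wronskian as a polynomial in the exponents comes from work on equations over function fields [12]. Counting zeros through a lower bound on a sphere and a Taylor truncation is standard; see [13]. We use the polynomial Yomdin–Gromov lemma of [14] as a black box. The limit argument in Section 4.3 follows the idea of Bergman's logarithmic limit set [15].

## 3 Background

### 3.1 Softmax Matrices and State Dimension

**Definition 3.1 (Softmax Matrix).** Given $q_1,\dots,q_T,k_1,\dots,k_T\in\mathbb R^d$, the softmax matrix is the lower-triangular matrix with
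$$M_{t,s}=\frac{e^{q_t\cdot k_s}}{\sum_{j\le t}e^{q_t\cdot k_j}}\qquad(s\le t).$$

**Definition 3.2 (State Dimension).** An *$N$-state dual* of $M$ consists of $A^t\in\mathbb R^{N\times N}$ and $b_t,c_t\in\mathbb R^N$ with $M_{t,s}=c_t^\top A^t\cdots A^{s+1}b_s$ for all $s\le t$. These parameters may depend on the whole sequence. We write $N(M)$ for the least such $N$.

For a cut $\tau\in\{1,\dots,T\}$, put $\mathcal Q_\tau=\{q_t:t\ge\tau\}$ and $\mathcal K_\tau=\{k_s:s\le\tau\}$. Row normalization and repeated rows or columns do not affect rank. The known equivalence between semiseparable matrices and SSM kernels therefore takes the following form.

**Proposition 3.1 ([2]; [1, Proposition 4.1]).** $N(M)=\max_\tau\operatorname{rank}G(\mathcal Q_\tau,\mathcal K_\tau)$.

Translating $\mathcal Q$ or $\mathcal K$ only rescales the columns or rows of $G$. An invertible linear change $(q,k)\mapsto(gq,g^{-\top}k)$ leaves $G$ unchanged.

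### 3.2 Codebooks and Nondegeneracy

**Definition 3.3 (Codebook Size).** For finite $\mathcal Q$ and $\mathcal K$, let $r(\mathcal Q,\mathcal K)$ be the least $r$ for which some subspace $U\subset\mathbb R^d$ has both properties below:

- $\mathcal K$ meets at most $r$ cosets of $U$;
- $\mathcal Q$ meets at most $r$ cosets of $U^\perp$.

Put $r(M)=\max_\tau r(\mathcal Q_\tau,\mathcal K_\tau)$.

The choice $U=0$ is key quantization, and $U=\mathbb R^d$ is query quantization.

**Definition 3.4 (Nondegeneracy).** The pair $(\mathcal Q,\mathcal K)$ is *nondegenerate* if $(q-q')\cdot(k-k')\ne0$ whenever $q\ne q'$ and $k\ne k'$. Equivalently, no $2\times2$ minor of $G$ vanishes. A softmax matrix is *nondegenerate* if no $2\times2$ minor on or below its diagonal vanishes.

A nondegenerate pair has $r(\mathcal Q,\mathcal K)\ge\min(|\mathcal Q|,|\mathcal K|)$. Otherwise two queries share a coset of $U^\perp$ and two keys share a coset of $U$, so their differences are orthogonal.

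## 4 Main Theory

### 4.1 Softmax Heads with Small Exact Duals

**Proposition 4.1.** Let
$$\mathcal K=\{k\in\mathbb Z_{\ge0}^d:\textstyle\sum_i k_i\le N-1\},\qquad q(x)=(\log(x+1),\dots,\log(x+d)),\quad x\in[0,1].$$
Then $|\mathcal K|=\binom{N-1+d}{d}$, and every sequence with these keys and queries has an $N$-state dual. Moreover, infinitely many of these queries form a nondegenerate pair with $\mathcal K$.

*Proof.* We have
$$e^{q(x)\cdot k}=p_k(x):=\prod_{i=1}^d(x+i)^{k_i},$$
a polynomial of degree at most $N-1$. For a sequence with queries $q(x_t)$, let $A^t=I$, let $b_s$ be the coefficient vector of $p_{k_s}$, and let
$$c_t=\frac{(1,x_t,\dots,x_t^{N-1})}{\sum_{j\le t}p_{k_j}(x_t)}.$$
This is a dual. The denominator can be computed by the same recurrence on the constant input $1$.

For $k\ne k'$, the rational function $p_k/p_{k'}$ is nonconstant, so it takes each value finitely often. Choose $x_1,x_2,\dots$ in turn so that none of these finitely many functions repeats a value. The resulting pair is nondegenerate. ∎

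### 4.2 A Polynomial Lower Bound for Every Sequence

The next proposition is the main estimate.

**Proposition 4.2.** For each $d$ there is an integer $C=C(d)$ with the following property. If $N\ge2$ and $(\mathcal Q,\mathcal K)$ is a nondegenerate pair in $\mathbb R^d$ with $|\mathcal Q|,|\mathcal K|\ge N^C$, then $\operatorname{rank}G(\mathcal Q,\mathcal K)>N$.

The proof is in Appendix A. The difficulty is that the points may cluster at many unrelated scales. We work at the scale $\delta$ of the tightest large cluster on either side, say among the queries.

If many $\delta$-separated keys are extremely close to a hyperplane, we reduce the dimension. Otherwise the keys are spread out in every direction. Low rank then forces the query cluster to extend to a curve of approximate solutions. Differentiating along this curve gives polynomial equations for the keys with at most $N^d$ solutions, which is too few.

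**Theorem 4.1 (State Dimension of Softmax Attention).** For each $d$ there is a constant $C_d$ such that every softmax matrix of head dimension $d$, of any length, satisfies
$$\sqrt{N(M)}\ \le\ r(M)\ \le\ (N(M)+1)^{C_d}.$$
Any valid exponent has $C_d\ge d$.

*Proof.* By Proposition 3.1, it suffices to prove the inequalities for one finite pair $(\mathcal Q,\mathcal K)$ with $\operatorname{rank}G=N$.

**Part 1: A Codebook Gives a Dual.** If $q\in q_0+U^\perp$ and $k\in k_0+U$, then
$$q\cdot k=q\cdot k_0+q_0\cdot k-q_0\cdot k_0.$$
Thus $G$ splits into at most $r^2$ blocks of rank one, and $N\le r^2$.

**Part 2: A Dual Gives a Codebook.** Put $m=(N+1)^C$, with $C$ from Proposition 4.2. Call a flat $A$ *irreducible for $\mathcal Q$* if $\mathcal Q\cap A$ is nonempty and cannot be covered by at most $m^3$ proper subflats of $A$.

Start with $\mathbb R^d$, and repeatedly replace each flat that is not irreducible by such a cover. Dimensions decrease, so $\mathcal Q$ is covered by at most $m^{3d}$ irreducible flats. Cover $\mathcal K$ in the same way.

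Let $A$ and $B$ be flats from the two covers, and suppose their direction spaces are not orthogonal. Project $B$ onto the direction space of $A$. The fibers are proper subflats of $B$, so $\mathcal K\cap B$ contains $m$ keys with distinct projections.

Now choose $m$ queries from $\mathcal Q\cap A$ in turn. For each earlier query $q'$ and each pair of chosen keys $k\ne k'$, the new query must avoid
$$\{q\in A:(q-q')\cdot(k-k')=0\}.$$
These are fewer than $m^3$ proper subflats of $A$, so a choice exists. We obtain a nondegenerate $m\times m$ block of rank at most $N$, contrary to Proposition 4.2.

Hence the direction spaces of $A$ and $B$ are always orthogonal. Let $U$ be the sum of the direction spaces of the flats $B$. This choice gives $r\le m^{3d}$.

**Part 3: The Exponent.** Let $V=\binom{N-1+d}{d}$. Take a sequence of length $2V$ from Proposition 4.1. Use all $V$ keys in the first half, and use distinct queries from the nondegenerate family. Then $N(M)\le N$ and $r(M)\ge V\ge N^d/d!$. Letting $N\to\infty$ gives $C_d\ge d$. ∎

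**Corollary 4.1 (Polynomial Rank Explosion).** Let $T\ge4$. Over all nondegenerate softmax matrices of length $T$ and head dimension $d$,
$$(T/2)^{1/C_d}-1\ \le\ \min_M N(M)\ \le\ \big\lceil (d!\,T)^{1/d}\big\rceil .$$

*Proof.* The cut $\tau=\lceil T/2\rceil$ gives $r(M)\ge T/2$, so Theorem 4.1 gives the lower bound. For the upper bound, use $T$ distinct keys and queries from the nondegenerate pair of Proposition 4.1. This is possible when $N^d/d!\ge T$. ∎

**Remark 4.1.** The queries and keys are arbitrary, so they may include rotary position encodings. Positive scalar forget gates only rescale the rows and columns of each cut block. Theorem 4.1 therefore also holds with such gates.

### 4.3 The Exact Optimum for Infinite Query Sets

For infinite sets, the rank of $G$ means the supremum of the ranks of its finite submatrices.

**Theorem 4.2.** Suppose that $\{q\cdot(k-k'):q\in\mathcal Q\}$ is infinite for all distinct $k,k'\in\mathcal K\subset\mathbb R^d$. If $\operatorname{rank}G(\mathcal Q,\mathcal K)\le N$ with $N\ge1$, then
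$$|\mathcal K|\le\binom{N-1+d}{d}.$$
Proposition 4.1 attains equality for all $N$ and $d$.

*Proof.* The hypothesis passes to subsets of $\mathcal K$, so assume $\mathcal K$ is finite. We induct on $N+d$. The case $|\mathcal K|\le1$ is immediate. Otherwise translate $\mathcal K$ and project $\mathcal Q$ onto its span, so that $\mathcal K$ affinely spans the ambient space. The set $\mathcal Q$ remains infinite.

Let $E(z)=(e^{z\cdot k})_{k\in\mathcal K}$, and let $W$ be the complex span of $E(\mathcal Q)$. The closed analytic set $Z=\{z\in\mathbb C^d:E(z)\in W\}$ contains $\mathcal Q$.

**Step 1: $\operatorname{Re}Z$ is unbounded.** Otherwise $\mathcal Q$ has an accumulation point, so $Z$ has an irreducible component $Z_0$ of positive dimension. On $Z_0$, the modulus
$$|e^{z\cdot z}|=e^{|\operatorname{Re}z|^2-|\operatorname{Im}z|^2}$$
tends to zero at infinity, so it attains a maximum. By the maximum principle it is constant. Thus $Z_0$ is compact, and hence finite, which is a contradiction.

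**Step 2: Split the keys.** Choose $z_n\in Z$ with $|\operatorname{Re}z_n|\to\infty$. Along a subsequence,
$$\operatorname{Re}z_n/|\operatorname{Re}z_n|\to u,\qquad E(z_n)/|E(z_n)|\to w\in W\setminus\{0\}.$$
Let $\mathcal K_0$ be the set of keys maximizing $u\cdot k$. It is a proper subset of $\mathcal K$ and lies in a hyperplane.

For $k_0\in\mathcal K_0$ and $k\notin\mathcal K_0$, we have $e^{z_n\cdot(k-k_0)}\to0$, so $w_k=0$. Deleting the columns in $\mathcal K_0$ therefore lowers the rank. In particular $N\ge2$. Induction on the two parts gives
$$|\mathcal K|\le\binom{N-2+d}{d-1}+\binom{N-2+d}{d}=\binom{N-1+d}{d}.\qquad∎$$

## 5 Limitations

**The Exponent for Finite Sequences.** Our constant $C_d$ grows very quickly with $d$, so Corollary 4.1 is an asymptotic statement. It proves polynomial growth but does not determine the exponent. Theorem 4.2 suggests that the exponent is $1/d$, and we leave this open.

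**Exact Duals.** As in [1], a dual must reproduce the attention matrix exactly. Our lower bounds do not exclude small approximate duals. The construction in Section 4.1 needs queries on a prescribed curve, and we make no claim that trained heads have this form.

## 6 Conclusion

In fixed head dimension, softmax attention has a small exact SSM dual precisely when it has a small lossless codebook, up to a polynomial change in size. Rank explosion thus occurs for every nondegenerate sequence. Its rate can be as low as $T^{1/d}$, far below the linear rate of the Vandermonde example.

## Appendix A: Proof of Proposition 4.2

We use four known facts.

**(F1) Erdős–Szekeres.** Suppose every pair in a set of $n^J$ points is comparable in one of $J$ strict partial orders. Then one order has a chain of $n$ points. To see this, label each point by the lengths of the longest chains ending there. The labels are distinct.

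**(F2) Rouché and Bézout.** Let $f,g$ be holomorphic maps into $\mathbb C^\nu$, defined near a closed ball or polydisc in $\mathbb C^\nu$. Suppose no convex combination of them vanishes on the boundary. Then they have the same finite number of zeros inside, counted with multiplicity. If $g$ is polynomial of degree at most $D$, this number is at most $D^\nu$.

**(F3) Markov.** On an interval of length $h$, a polynomial $p$ of degree at most $N$ satisfies $\sup|p'|\le(2N^2/h)\sup|p|$.

**(F4) Polynomial Yomdin–Gromov lemma [14, Theorem 1].** Let $Y\subset[0,1]^\ell$ have dimension $\mu$ and be defined by polynomial equations and strict inequalities whose degrees sum to $\beta$. For each $j\ge1$, the set $Y$ is covered by the images of at most $\mathrm{poly}_\ell(\beta)\,j^\mu$ maps $\phi:(0,1)^\mu\to Y$ of class $C^j$. These satisfy $\|\partial^\alpha\phi\|_\infty\le\alpha!$ for $|\alpha|\le j$.

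A *difference* of a set always means a difference of two distinct points.

### A.1 Choosing Coordinates

**Lemma A.1.** For each $d\ge1$ there is $\eta_d\in(0,1]$ with the following property. Let $n\ge2$. Let $\mathcal Q\subset\mathbb R^d$ be a finite set of at least $n^{3^{d-1}}$ points, no $n$ of which lie in a hyperplane. Then there is an invertible linear map $x$ such that, for every unit vector $w$, some $n$-point subset satisfies
$$|w\cdot x(\Delta)|\ge\eta_d|x(\Delta)|\quad\text{for all its differences }\Delta.$$

*Proof.* Put $n_j=n^{3^{d-j}}$. For $j=1,\dots,d$, we construct a linear map $x:\mathbb R^d\to\mathbb R^j$ such that every unit $w\in\mathbb R^j$ has a *witness*. This is an $n_j$-point subset whose differences satisfy $|w\cdot x(\Delta)|\ge\eta_j|x(\Delta)|>0$. Such a map is surjective, so the case $j=d$ proves the lemma.

For $j=1$, take any linear form that is injective on $\mathcal Q$, and $\eta_1=1$. Now suppose $x$ is given for some $j<d$, and write $\eta=\eta_j$.

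**Step 1: Normalize a new coordinate.** List all witnesses as $\mathcal Q_1,\dots,\mathcal Q_J$. For each, fix a unit vector $w_i$ that it witnesses. Let $y$ be a linear form outside the span of the coordinates of $x$. Minimize
$$\max_i\ \max_{\Delta\text{ a difference of }\mathcal Q_i'}\ \frac{|y(\Delta)-a\cdot x(\Delta)|}{|w_i\cdot x(\Delta)|}\tag{A.1}$$
over $a\in\mathbb R^j$ and over $n_{j+1}$-point subsets $\mathcal Q_i'\subset\mathcal Q_i$.

For fixed subsets, this minimum is the distance from a point to a subspace, so it is attained. It is positive, because a nonzero form cannot be constant on $n$ points of $\mathcal Q$. Subtract the optimal $a\cdot x$ from $y$ and rescale. The minimum is now $1$, attained at $a=0$ and some subsets $\mathcal Q_i'$.

We show that $(x,y)$ works with $\eta_{j+1}=\eta^3/24$. Let $(w,\beta)$ be a unit vector, and put $\ell=w\cdot x+\beta y$.

**Step 2: The case $|\beta|\le\eta/4$.** Here $|w|\ge3/4$. Let $\mathcal Q_i$ be a witness for $w/|w|$. The differences of $\mathcal Q_i'$ satisfy $|y(\Delta)|\le|x(\Delta)|$. Therefore
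$$|\ell(\Delta)|\ge\tfrac\eta2|x(\Delta)|\ge\tfrac\eta4\big(|x(\Delta)|+|y(\Delta)|\big).$$

**Step 3: The case $|\beta|>\eta/4$.** Order each $\mathcal Q_i$ by $w_i\cdot x$. Color each increasing pair according to whether its slope $\ell(\Delta)/(\beta\,w_i\cdot x(\Delta))$ lies in $(-\infty,-1]$, $(-1,1)$ or $[1,\infty)$.

The slope of a sum of increasing differences is a weighted average of their slopes, so each color is transitive. By (F1), each $\mathcal Q_i$ has a monochromatic subset of $n_{j+1}$ points. If all these subsets had the middle color, (A.1) would be below $1$ at $a=-w/\beta$. So on one of them,
$$|\ell(\Delta)|\ge|\beta|\,|w_i\cdot x(\Delta)|\ge\tfrac{\eta^2}4|x(\Delta)|.$$
Since $|\beta y(\Delta)|\le|\ell(\Delta)|+|x(\Delta)|$, it follows that $|x(\Delta)|+|y(\Delta)|\le24\eta^{-3}|\ell(\Delta)|$. ∎

### A.2 Spread Keys Exclude Approximate Curves

In this subsection and the next, $\mathcal K$ is a set of $m$ points in the real unit ball, and $W\subset\mathbb C^{\mathcal K}$ is a subspace of dimension at most $N$, where $N\ge1$. Let $F(z)$ be the orthogonal projection of $E(z)=(e^{z\cdot k})_{k\in\mathcal K}$ onto $W^\perp$. The map $F$ is holomorphic. Implied constants depend only on $d$.

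Call $\mathcal K$ *$\rho$-spread* if, for every real unit vector $u$, some $N^d+1$ keys have values $u\cdot k$ at mutual distance at least $\rho$. In particular $m\ge N^d+1$. For a complex vector $v$, taking its real or imaginary part gives $N^d+1$ keys whose values $v\cdot k$ are at mutual distance at least $\rho|v|/2$.

**Lemma A.2.** There is an integer $C_1=C_1(d)$ such that the following holds. If $\mathcal K$ is $\rho$-spread with $0<\rho\le1/2$, then no $C^{N+1}$ curve $z$ from $[0,1]$ to the complex unit ball satisfies
$$|z(1)-z(0)|\ge\rho,\qquad \sup|z^{(j)}|\le1/\rho\ \ (1\le j\le N+1),\qquad \sup_t|F(z(t))|\le\rho^{m^{C_1}}.$$

*Proof.* Let $B=m^c$ for a large integer $c=c(d)$, and put $C_1=cd$. Suppose such a curve exists.

**Step 1: Flatten the curve.** Choose $t_1,t_2,\dots$ greedily. The point $t_i$ maximizes the distance $\sigma_i$ from $z'(t_i)$ to the complex span of $z'(t_1),\dots,z'(t_{i-1})$. Then $\sigma_1\ge\rho$ and $\sigma_{d+1}=0$.

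Let $\nu$ be the largest index such that $\sigma_i\ge\rho^{B^{i-1}}$ for all $i\le\nu$. Put $\alpha=\rho^{B^{\nu-1}}$. Then
$$\sigma_1,\dots,\sigma_\nu\ge\alpha,\qquad\sigma_{\nu+1}<\alpha^B,\qquad|F(z(t))|\le\alpha^B.$$
Let $\Pi$ be the orthogonal projection onto the span of $z'(t_1),\dots,z'(t_\nu)$, and put
$$\tilde z(t)=z(0)+\Pi(z(t)-z(0)).$$
This curve obeys the same derivative bounds. It also satisfies $|\tilde z-z|\le\alpha^B$ and $\tilde z'(t_i)=z'(t_i)$ for $i\le\nu$.

Call a quantity *moderate* if its size is at most $\alpha^{-m^{O(1)}}$, with implied constant independent of $c$. Call it *negligible* if its size is at most a moderate multiple of $h=\alpha^{B/(N+1)}$. For large $c$, each negligible quantity below is less than $1/4$.

**Step 2: Differentiate.** Put $f(t)=F(\tilde z(t))$. Its size is at most a moderate multiple of $\alpha^B=h^{N+1}$, and $f^{(N+1)}$ is moderate.

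Take an interval of length $h$ in $[0,1]$ containing $t$. On it, the degree-$N$ Taylor polynomial of $f$ at $t$ is bounded by a moderate multiple of $h^{N+1}$. By (F3), $f^{(j)}(t)$ is negligible for $0\le j\le N$.

Fix $i\le\nu$. The projections onto $W$ of the $N+1$ vectors $(E\circ\tilde z)^{(j)}(t_i)$, $0\le j\le N$, are linearly dependent. Hence there are coefficients $a_{ij}$ with $\max_j|a_{ij}|=1$ for which $\sum_ja_{ij}(E\circ\tilde z)^{(j)}(t_i)$ is negligible.

**Step 3: Obtain polynomial equations for the keys.** Define $y(k)\in\mathbb C^\nu$ by $y_i(k)=z'(t_i)\cdot k$. The vectors $z'(t_i)$ have length at most $1/\alpha$ and Gram determinant at least $\alpha^{2d}$. By Cramer's rule, each derivative of $\tilde z$ of order $1,\dots,N$ is a combination of them with moderate coefficients. The chain rule gives
$$\frac{d^j}{dt^j}e^{\tilde z(t)\cdot k}\Big|_{t=t_i}=e^{\tilde z(t_i)\cdot k}\,Y_{ij}(y(k)),\qquad Y_{ij}(y)=y_i^j+(\text{terms of total degree}<j).$$
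For each $Y_{ij}$, the absolute values of the coefficients sum to at most one moderate number $A\ge1/\rho$.

Put $P_i=\sum_ja_{ij}Y_{ij}$. Since $|e^{\tilde z\cdot k}|\ge e^{-2}$, the value $P_i(y(k))$ is negligible for every key $k$.

**Step 4: Find a radius where one term dominates.** Put $H=4(N+1)A$. For $R\ge1$, let $j_i(R)$ be the least $j$ maximizing $|a_{ij}|R^j$. This index is nondecreasing in $R$ and lies between $0$ and $N$.

So among the radii $1,H^2,\dots,H^{2(dN+1)}$, two consecutive ones give the same indices $j_1,\dots,j_\nu$. Let $R$ be their geometric mean. It is moderate and at least $H$.

Put $\mu_i=|a_{ij_i}|R^{j_i}$. Comparing terms at the radii $R/H$ and $RH$ shows that $|a_{ij}|R^j\le\mu_i/H$ for $j\ne j_i$. In particular $\mu_i\ge1$. On the closed polydisc of radius $R$,
$$|P_i(y)-a_{ij_i}y_i^{j_i}|\le\frac{NA\mu_i}{H}+\frac{A\mu_i}{R}\le\frac{\mu_i}4.$$

**Step 5: Count zeros.** Choose $N^d+1$ keys whose values $y_1(k)$ are at mutual distance at least $\rho^2/2$. Their images $y(k)$ lie inside the polydisc, since $|y_i(k)|\le1/\rho<R$.

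Subtract from each $P_i$ the Lagrange polynomial in $y_1$ that matches its values at these points. The correction is negligible throughout the polydisc. The corrected system $\tilde P$ therefore has at least $N^d+1$ zeros inside, and
$$|\tilde P_i(y)-a_{ij_i}y_i^{j_i}|\le\mu_i/2.$$
At each boundary point, some $i$ has $|a_{ij_i}y_i^{j_i}|=\mu_i$. By (F2), $\tilde P$ has $\prod_ij_i\le N^d$ zeros inside, counted with multiplicity. This is a contradiction. ∎

### A.3 Spread Keys Exclude Large Clusters

In the next lemma, the cluster size $n$ does not depend on the separation $\gamma$. This is what removes any assumption on precision.

**Lemma A.3.** There is an integer $C_2=C_2(d)$ such that the following holds. Let $0<\gamma\le\delta\le1/3$, let $\lambda\ge1$ be an integer, and let $\mathcal K$ be $\delta^\lambda$-spread. Put $n=(m\lambda)^{C_2}$. Then every $\gamma$-separated set $X$ of $n$ real points with $|x|\le\delta$ satisfies
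$$\max_{x\in X}|F(x)|\ge\gamma^{4n}.$$

*Proof.* For a large integer $c=c(d)$, put
$$\Lambda=(m\lambda)^c,\quad\rho=\delta^\Lambda,\quad\varepsilon=\rho^{m^{C_1}},\quad\zeta=\varepsilon^{2d+1},\quad D=(2d+2)\Lambda m^{C_1}.$$
Then $\mathcal K$ is $\rho$-spread, $\varepsilon\le\rho\le3^{-\Lambda}$, and $\delta^D=\varepsilon\zeta$. Choose $C_2$ so that $n>D^d$.

Let $F_D$ be the degree-$D$ Taylor polynomial of $F$ at $0$. For $|z|\le3\delta$,
$$|F(z)-F_D(z)|\le e^3\sqrt m\,\delta^D\le\zeta/4.\tag{A.2}$$

**Step 1: Find a sphere on which $F$ is not small.** Consider
$$Y=\{z\in\mathbb C^d:|z|<3\delta,\ |F_D(z)|<\varepsilon/2\}\subset[-1,1]^{2d}.$$
Rescale the cube and apply (F4) with smoothness $N+1$. This covers $Y$ by $(Dm)^{O(1)}=\Lambda^{O(1)}$ charts, where the implied constants are independent of $c$.

Two points in one chart are joined by the image of a segment. This curve satisfies $|F|\le\varepsilon$. Its derivatives of order at most $N+1$ are bounded by $O((N+1)!\,(2d)^{N+1})$, which is at most $1/\rho$. By Lemma A.2, the two points are at distance less than $\rho$.

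The values $|z|$ for $z\in Y$ are thus covered by intervals of total length $\Lambda^{O(1)}\delta^\Lambda<\delta$. Hence some sphere $S$ about $0$, with radius in $(\delta,2\delta)$, misses $Y$. By (A.2), $|F|\ge\varepsilon/4$ on $S$.

**Step 2: Reduce to $d$ equations.** Let $\pi$ be a $d\times m$ matrix of independent standard complex Gaussians. With probability at least $3/4$, we have $\|\pi\|\le2\sqrt{dm}$. In that event, $L=6m\sqrt d$ bounds both $\|\pi\|$ and the Lipschitz constant of $\pi F$ on the unit ball.

For each fixed $v\ne0$, we have $\Pr[|\pi v|\le s]\le(s/|v|)^{2d}$. Take a $\zeta$-net of $S$ with $O(\zeta^{1-2d})$ points. The probability that $|\pi F|\le2L\zeta$ at some net point is at most
$$O(\zeta^{1-2d})\,(8L\zeta/\varepsilon)^{2d}=O(L^{2d})\,\varepsilon<1/2.$$
So we can fix $\pi$ with $\|\pi\|\le L$ and $|\pi F|\ge L\zeta$ on all of $S$.

**Step 3: Count zeros.** Suppose that $|F|<\gamma^{4n}$ on $X$. The polynomial map
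$$\Phi(z)=\sum_{x\in X}F(x)\prod_{x'\in X\setminus\{x\}}\frac{(z-x')\cdot(x-x')}{|x-x'|^2}$$
agrees with $F$ on $X$. On the unit ball,
$$|\Phi|\le n\gamma^{4n}(2/\gamma)^n\le\gamma^n\le\delta^D\le\zeta/4.$$
On $S$, both $\pi(F-\Phi)$ and $\pi F_D$ are therefore within $L\zeta/4$ of $\pi F$. By (F2), they have equally many zeros inside $S$. The first has at least $n$, and the second has at most $D^d<n$. This is a contradiction. ∎

### A.4 A Robust Bound in the Unit Ball

**Lemma A.4.** For $d\ge0$ and $\eta\in(0,1]$ there is an integer $C_3=C_3(d,\eta)\ge1$ such that the following holds. Let $N\ge2$ and $0<\gamma\le1/3$. Let $\mathcal Q,\mathcal K$ be $\gamma$-separated subsets of the unit ball in $\mathbb R^d$, each with at least $N^{C_3}$ points. Suppose that all their differences satisfy
$$|\Delta q\cdot\Delta k|\ge\eta|\Delta q||\Delta k|.\tag{A.3}$$
Then every matrix of rank at most $N$ differs from $G(\mathcal Q,\mathcal K)$ by at least $\gamma^{N^{C_3}}$ in some entry.

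*Proof.* We induct on $d$. The case $d=0$ is vacuous. For $d\ge1$, put
$$a=N^{C_3(d-1,\eta/2)},\qquad m=a(N^d+1).$$
Choose an integer $\lambda=O_\eta(a)$ such that
$$\delta^\lambda\le(\eta\delta/2)^a/81\quad\text{for all }0<\delta\le1/3,\tag{A.4}$$
and put $n=(m\lambda)^{C_2}$. All four numbers $a,m,\lambda,n$ are $N^{O_{d,\eta}(1)}$. Take $C_3$ large enough that $N^{C_3}\ge13^dmn$ and $N^{C_3}\ge\lambda+4n+m$.

Let $\delta$ be the least radius of a closed ball that is centered at a point of one of the two sets and contains $n$ points of that set. Clearly $\delta\ge\gamma$. The unit ball is covered by $13^d$ balls of radius $1/6$, so $\delta\le1/3$. By symmetry, assume the minimizing ball has center $q_0\in\mathcal Q$ and contains an $n$-point set $X\subset\mathcal Q$.

In either set, an open ball of radius $\delta$ about one of its points contains fewer than $n$ of its points. Greedy selection therefore gives $\delta$-separated subsets $\mathcal Q_0\subset\mathcal Q$ and $\mathcal K_0\subset\mathcal K$, each of size $m$. Put $\rho=\delta^\lambda$.

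**Case 1: Some $a$ points of $\mathcal K_0$ lie within $\rho$ of a hyperplane.** Call this subset $\mathcal K_1$. Write the hyperplane as $u\cdot k=b$, where $|u|=1$ and $|b|\le2$. Let $\Pi$ be the orthogonal projection onto $u^\perp$.

By (A.4), $2\rho\le\eta\delta/2$. The differences of $\mathcal Q_0$ and $\mathcal K_1$ thus satisfy
$$|\Pi\Delta q\cdot\Pi\Delta k|\ge\eta|\Delta q||\Delta k|-2\rho|\Delta q|\ge\tfrac\eta2|\Delta q||\Delta k|.$$
So $\Pi$ is injective on both sets, and their images are $(\eta\delta/2)$-separated and satisfy (A.3) with $\eta/2$. By induction, $G(\Pi\mathcal Q_0,\Pi\mathcal K_1)$ is at entrywise distance at least $(\eta\delta/2)^a\ge81\rho$ from every matrix of rank at most $N$.

Multiply its row $q$ by $e^{b\,u\cdot q}\ge e^{-2}$. The result is entrywise within $e^2\rho$ of $G(\mathcal Q_0,\mathcal K_1)$. The required distance is therefore at least
$$(81e^{-2}-e^2)\rho\ge\rho\ge\gamma^\lambda.$$

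**Case 2: There are no such points.** For a unit vector $u$, take a maximal $\rho$-separated set of values of $u\cdot k$ on $\mathcal K_0$. Every key has its value within $\rho$ of a chosen value, and each chosen value accounts for fewer than $a$ keys. So at least $m/a=N^d+1$ values are chosen. Thus $\mathcal K_0$ is $\rho$-spread.

Suppose $G(X,\mathcal K_0)$ is entrywise within $\theta$ of a matrix of rank at most $N$. Multiply column $k$ of that matrix by $e^{-q_0\cdot k}$, and let $W$ be the resulting complex row space. For this $W$ and the key set $\mathcal K_0$, we have $|F|\le e\sqrt m\,\theta$ on $X-q_0$. Lemma A.3 gives
$$\theta\ge\gamma^{4n}/(e\sqrt m)\ge\gamma^{4n+m}.$$

In both cases the distance is at least $\gamma^{N^{C_3}}$. ∎

### A.5 Completing the Proof

*Proof of Proposition 4.2.* We may assume both sets are finite. We induct on $d$, and the case $d=0$ is vacuous. Put
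$$\eta=\eta_d/2,\qquad n=N^{C_3(d,\eta)},\qquad p=\lceil(N+1)/\sqrt\eta\rceil,\qquad m=np(N+1)+N^{C(d-1)}.$$
Then $m=N^{O_d(1)}$. Below we need only $|\mathcal Q|,|\mathcal K|\ge m^{O_d(1)}$, and this determines $C(d)$.

**Step 1: Remove hyperplanes.** Suppose $m$ queries lie in a hyperplane. Translate it through the origin and project the keys onto it. The products $\Delta q\cdot\Delta k$ are unchanged, so the projected keys are distinct and the pair is nondegenerate. Induction then applies. From now on, assume that no $m$ queries lie in a hyperplane.

**Step 2: Align the queries and keys.** Apply Lemma A.1 with subset size $m$. Change the query coordinates by $x$ and the key coordinates by $x^{-\top}$.

Cover $\mathbb R^d\setminus\{0\}$ by $O_d(1)$ cones of the form
$$\{v\ne0:\big|v/|v|-w\big|\le\eta\},\qquad|w|=1.$$
Each cone is closed under addition and so defines a strict partial order. By (F1), there are $m$ ordered keys whose increasing differences all lie in one cone.

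For its axis $w$, take the $m$ queries given by Lemma A.1 and order them by $w\cdot q$. Keep only these queries and keys. All their increasing differences satisfy
$$\Delta q\cdot\Delta k\ge(\eta_d-\eta)|\Delta q||\Delta k|=\eta|\Delta q||\Delta k|.\tag{A.5}$$

Let $\delta_Q$ be the least radius of a closed ball that is centered at a query and contains $n$ queries. Define $\delta_K$ in the same way for the keys.

**Step 3: The case $\delta_Q\delta_K\le1$.** Restrict to these two balls and translate their centers to the origin. Divide the queries by $\delta_Q$ and multiply the keys by $\delta_Q$. Both sets now lie in the unit ball, satisfy (A.3), and are $\gamma$-separated for some $\gamma\in(0,1/3]$. By Lemma A.4, the rank exceeds $N$.

**Step 4: The case $\delta_Q\delta_K>1$.** Greedily select $p(N+1)$ queries that are $\delta_Q$-separated, and equally many keys that are $\delta_K$-separated. By (A.5), all their increasing differences satisfy $\Delta q\cdot\Delta k\ge\eta$.

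Keep every $p$-th point on each side. By bilinearity, the increasing differences of the remaining points satisfy
$$\Delta q\cdot\Delta k\ge p^2\eta\ge(N+1)^2.$$
Expand the determinant of the resulting $(N+1)\times(N+1)$ block of $G$. Swapping an inverted pair of a permutation multiplies the absolute value of its term by at least $e^{(N+1)^2}$. The identity term therefore exceeds every other term by a factor greater than $(N+1)!$. The determinant is nonzero, so the rank exceeds $N$. ∎
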